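\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath,fullpage}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\Gn}{\mathbb G_n}
\newcommand{\Bn}{\mathbb B_n}
\newcommand{\Un}{\mathbb U_n}
\newcommand{\Hn}{\mathbb H_n}
\title{Semiparametric Distribution Regression\\ with Instruments of Any Strength}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
This paper extends the functional central limit theorem for IV-based distribution regression to first stage coefficients of any size. The Gaussian approximation holds exactly when these coefficients are large relative to $n^{-1/2}$. Studentized inference has a second threshold at $n^{-1/4}$: between the two, the estimators are asymptotically Gaussian, but the coverage of the Wald band can tend to zero. We find the optimal rate of estimation at each point of the distribution and construct bands that attain it and are valid for every instrument strength. Isotonic regression and rearrangement are shown to preserve the Gaussian limit, also for outcomes with point masses.
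\end{abstract}

\textbf{JEL Classification:} C14, C26

\textbf{Keywords:} Confidence bands, control function, isotonic regression, weak instruments

\section{Introduction}

Distribution regression (DR), which goes back to \citet{fp}, describes a conditional distribution by one binary response model for each threshold $y$. It suits outcomes such as wages, whose distributions have point masses and gaps. Its limit theory for exogenous regressors is due to \citet{cfm}.

\citet{wied} allows for an endogenous regressor. He fits an IV probit model at each threshold, either by maximum likelihood (ML) or by a three step version of the method of \citet{rv}. His Theorems 1 and 2 state that the estimated structural distribution function converges at rate $\sqrt n$ to a Gaussian process on a compact interval.\footnote{Theorem numbers and the simulation design refer to the arXiv version of December 2022.} \citet{cfnsv} prove functional limit theorems and bootstrap validity with a nonseparable first stage.

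In both papers the first stage is fixed and satisfies a rank condition. The results therefore do not say how strong the instruments have to be, or what to do if they are weaker. Wied names the need for strong instruments as a limitation. He also leaves open the theory of the isotonic regression that he uses to enforce monotonicity.

For a single binary outcome, weak instruments in the sense of \citet{ss} have been studied by \citet{mag}, \citet{ac14}, \citet{dw} and \citet{frzz}. \citet{hm} treat nonlinear functions of weakly identified parameters. These papers deal with finite-dimensional parameters, whereas in DR both the weakly identified parameter and the target are functions. The exponent $1/4$ below is known from sufficient conditions for nonlinear minimum distance estimation \citep{anr}, and \citet{am} explain how weak identification acts through curvature. \citet{duf} shows that Wald sets can have level zero near points of nonidentification. The failure found here concerns a bounded parameter, in a range where its estimator is consistent and asymptotically Gaussian.

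The present paper removes the rank condition. Let $\gamma_2$ be the first stage coefficient of the instruments and $\mu_n=\sqrt n|\gamma_2|$, so that a large first stage $F$-statistic is of order $\mu_n^2$. We show the following for both of Wied's estimators.
\begin{itemize}
\item The Gaussian approximation holds, at rate $\mu_n$, if and only if $\mu_n\to\infty$. It follows from a uniform second order expansion which contains his two theorems as the case of a fixed model. The three step estimator needs neither a normal first stage error nor exact identification.
\item The rate of convergence varies along the distribution, and the estimators attain the best possible rate at every nondegenerate point.
\item The studentized Wald band is asymptotically exact if $\mu_n^2/\sqrt n\to\infty$. If $\mu_n\to\infty$ but $\mu_n^2/\sqrt n\to0$, its coverage tends to zero in a broad class of Gaussian designs.
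\item A corrected band is exact whenever $\mu_n\to\infty$. A second band is valid for all $\mu_n\ge0$ and has the optimal order of width at each point.
\end{itemize}

Section 2 sets up the model and Section 3 contains the estimators and their limit theory. Section 4 treats monotonization, Section 5 confidence bands, and Section 6 concludes. The formal assumption and all proofs are in the Appendix.

\section{Model}

Let $Y$ be the outcome, $Y_2$ a scalar endogenous regressor, $X\in\mathbb R^k$ the exogenous regressors and $Z\in\mathbb R^l$ the instruments. Write $R=(X',Z')'$, $S=(X',Y_2,Z')'$ and $I_y=1\{Y\le y\}$. For $y$ in a compact interval $\mathcal U=[y_-,y_+]$, the model is
\begin{align}
Y_2&=X'\gamma_1+Z'\gamma_2+V,\qquad E(RV)=0,\label{first}\\
P(Y\le y\mid S)&=\Phi\big(X'\theta_1(y)+Y_2\theta_2(y)+V\rho(y)\big).\label{second}
\end{align}
Put $\gamma=(\gamma_1',\gamma_2')'$, $\theta=(\theta_1',\theta_2,\rho)'$ and $\sigma^2=EV^2$. The regressor values of interest $w=(x',y_2)'$ range over a compact set $\mathcal W$ with $0\notin\mathcal W$. For $t=(y,w)\in\mathcal T=\mathcal U\times\mathcal W$, the target is the structural distribution function
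\[
F(t)=E\,\Phi\big(x'\theta_1(y)+y_2\theta_2(y)+V\rho(y)\big).
\]
Up to a rescaling of the coefficients, the model of \citet{wied} is the case in which $V$ is normal and independent of $R$, and $\rho$ is constant.

Substituting for $V$ turns \eqref{second} into the reduced form $P(Y\le y\mid S)=\Phi(S'\kappa(y))$, where $\kappa=(b',\lambda')'$ and
\begin{equation}\label{reduced}
b(y)=\begin{pmatrix}\theta_1(y)-\rho(y)\gamma_1\\ \theta_2(y)+\rho(y)\end{pmatrix},\qquad \lambda(y)=-\rho(y)\gamma_2 .
\end{equation}
With $v_w=y_2-x'\gamma_1$, the target becomes
\begin{equation}\label{K}
F(t)=K(t,\rho(y)),\qquad K(t,r):=E\,\Phi\big(w'b(y)+r(V-v_w)\big).
\end{equation}
The vector $\pi(y)=(\kappa(y)',\gamma')'$ and the function $K$ can be estimated at rate $\sqrt n$ whatever $\gamma_2$ is. Instrument strength matters only for $\rho(\cdot)$.

Let $K_1(t)$ and $K_2(t)$ be the first two derivatives of $K(t,r)$ in $r$ at $r=\rho(y)$. The whole model may depend on $n$, which we suppress in the notation. Results that hold along all sequences of models thus hold uniformly over the models. The letters $c,C$ denote positive constants that do not depend on $n$. A sequence of points $t_n$ is called \emph{regular} if $|K_1(t_n)|+|K_2(t_n)|\ge c$.

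\begin{remark}\label{rem}
If $V\sim N(0,\sigma^2)$, then
\[
K(t,r)=\Phi\Big(\frac{w'b(y)-rv_w}{\sqrt{1+r^2\sigma^2}}\Big),\qquad
\partial_rK(t,r)=-\varphi\big(\Phi^{-1}(K(t,r))\big)\frac{v_w+r\sigma^2w'b(y)}{(1+r^2\sigma^2)^{3/2}} .
\]
So $K_1$ and $K_2$ can both be small only if $v_w$ and $w'b(y)$ are small. All points with $|v_w|+|F(t)-1/2|\ge c$ are therefore regular. Let $\tau=\rho\sigma/\sqrt{1+\rho^2\sigma^2}$, which is the error correlation in Wied's latent variable model. With $m=\Phi^{-1}(F(t))$,
\begin{equation}\label{K1}
K_1(t)=-\varphi(m)\sqrt{1-\tau^2}\,(v_w+\tau\sigma m).
\end{equation}
If $\rho$ is a nonzero constant, $K_1(\cdot,w)$ changes sign where $F(\cdot,w)$ passes the \emph{critical level} $p_w=\Phi(-v_w/(\tau\sigma))$. This sign change causes the second threshold. \hfill$\Box$
\end{remark}

\section{Estimation Procedure}

\subsection{Maximum Likelihood and Three Step Estimators}

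Let $\Pn$ denote the average over an i.i.d.\ sample of size $n$, and let bars mark trial values. With $\hat\sigma^2(\bar\gamma)=\Pn(Y_2-R'\bar\gamma)^2$, the IV probit log-likelihood, concentrated in $\sigma^2$, is
\[
L_y(\bar\pi)=n\Pn\big[I_y\log\Phi(S'\bar\kappa)+(1-I_y)\log\Phi(-S'\bar\kappa)\big]-\frac n2\log\hat\sigma^2(\bar\gamma).
\]
Its unrestricted maximizer $\tilde\pi(y)$ consists of the probit coefficients $\tilde\kappa(y)$ of $I_y$ on $S$ and the OLS coefficients $\tilde\gamma$. Define the matrix $D_r$ by $D_r\bar\pi=\bar\lambda+r\bar\gamma_2$.

By \eqref{reduced}, the \emph{ML estimator} $(\hat\pi(y),\hat\rho(y))$ maximizes $L_y(\bar\pi)$ over all $(\bar\pi,r)$ with $D_r\bar\pi=0$. The \emph{three step estimator} imposes $\bar\gamma=\tilde\gamma$ in addition. This is the probit of $I_y$ on $X$, $Y_2$ and the OLS residual.\footnote{A maximum need not exist. Any feasible point within $1/n$ of the supremum may be used, with the same choice for thresholds that give the same indicators.} In both cases
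\[
\hat F(t)=\mathcal K_n(w,\hat\rho(y),\hat\pi(y)),
\]
where, with $\bar v_w=y_2-x'\bar\gamma_1$,
\[
\mathcal K_n(w,r,\bar\pi)=
\begin{cases}
\Phi\big((w'\bar b-r\bar v_w)/\sqrt{1+r^2\hat\sigma^2(\bar\gamma)}\big)&\text{(ML)},\\[2pt]
\Pn\Phi\big(w'\bar b+r(Y_2-R'\bar\gamma-\bar v_w)\big)&\text{(three step)}.
\end{cases}
\]
These are the estimators of \citet{wied}, written in reduced form coordinates. Unless stated otherwise, each result applies to both.

\subsection{Limit Theory}

Assumption \ref{ass} in the Appendix asks for fourth moments, bounded coefficients and no collinearity, and for a normal $V$ in the case of ML. It does not bound $|\gamma_2|$ from below and requires no continuity in $y$. For bounded random functions, $A_n\approx B_n$ means that the bounded Lipschitz distance between their laws, under the supremum norm, tends to zero. Put
\begin{equation}\label{delta}
\delta_n(t)=\frac1{\sqrt n}+\frac{|K_1(t)|}{1+\mu_n}+\frac1{(1+\mu_n)^2}.
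\end{equation}

\begin{theorem}\label{t1}
Suppose that Assumption \ref{ass} holds and $\mu_n\to\infty$. Then
\begin{equation}\label{main}
\hat F(t)-F(t)=\frac{K_1(t)}{\mu_n}\Un(y)+\frac{K_2(t)}{2\mu_n^2}\Un(y)^2+\frac1{\sqrt n}\Hn(t)+\delta_n(t)\,o_P(1)
\end{equation}
uniformly on $\mathcal T$, with the empirical processes $\Un$ and $\Hn$ defined in \eqref{infl}. These are bounded in probability and satisfy $(\Un,\Hn)\approx(\Un^\circ,\Hn^\circ)$, the centered Gaussian process with the same covariance. The covariance matrix of $(\Un(y),\Hn(t))$ has its eigenvalues in $[c,C]$. In particular,
\begin{equation}\label{fclt}
\mu_n(\hat F-F)\approx K_1\Un^\circ+|\gamma_2|\,\Hn^\circ .
\end{equation}
\end{theorem}

In a fixed model with $\gamma_2\ne0$, the right side of \eqref{fclt} does not depend on $n$, and we recover Theorems 1 and 2 of \citet{wied}.

The condition $\mu_n\to\infty$ cannot be weakened. Let $(\mathbb L_n(\cdot),\mathbb M_n)$ be Gaussian with mean $\sqrt n(\lambda(\cdot),\gamma_2)$ and with the covariance of the influence function of $(\tilde\lambda(\cdot),\tilde\gamma_2)$, see \eqref{iota}. Write $\Omega(y)$ for the covariance matrix of $\mathbb L_n(y)$.

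\begin{theorem}\label{t2}
Suppose that Assumption \ref{ass} holds and $\mu_n$ is bounded.

(a) For the three step estimator, and for the ML estimator if $l=1$,
\[
\hat F\approx\big(K(t,\rho_n^\circ(y))\big)_{t\in\mathcal T},\qquad
\rho_n^\circ(y)=-\frac{\mathbb M_n'\Omega(y)^{-1}\mathbb L_n(y)}{\mathbb M_n'\Omega(y)^{-1}\mathbb M_n}.
\]
(b) For both estimators, any $l$ and regular $t_n$, there is $c>0$ such that
\[
\liminf_n P\big(|\hat F(t_n)-F(t_n)|\ge c\big)>0 .
\]
\end{theorem}

Since $|\hat F-F|\le1$, part (b) implies that no multiple $a_n(\hat F(t_n)-F(t_n))$ has a nondegenerate normal limit.

\subsection{Optimal Rate}

The expansion \eqref{main} says more than \eqref{fclt}. At a regular point with $K_1(t)=0$, the quadratic term competes with $\Hn/\sqrt n$. The estimator is asymptotically normal there if $\mu_n^2/\sqrt n\to\infty$. If $\mu_n^2/\sqrt n\to0$, it converges at rate $\mu_n^2$ and its error behaves like a multiple of a $\chi^2_1$ variable. The next result shows that none of the three terms in \eqref{delta} can be avoided.

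\begin{theorem}\label{t3}
Suppose that Assumption \ref{ass} holds, and let $\mu_n\ge0$ be arbitrary.

(a) $\sup_t|\hat F(t)-F(t)|/\delta_n(t)=O_P(1)$.

(b) Let $t_n$ be regular and $\epsilon>0$. There are $c>0$ and a second sequence of models, with the same law of $S$ and with $\theta(\cdot)$ shifted by a constant vector of length at most $\epsilon$, such that the laws of the two samples are within $\epsilon$ in total variation and the target $F^\dagger$ of the second model satisfies $|F^\dagger(t_n)-F(t_n)|\ge2c\,\delta_n(t_n)$.
\end{theorem}

Hence, in one of the two models, any estimator errs by at least $c\delta_n(t_n)$ with probability at least $(1-\epsilon)/2$. Any interval with coverage $1-\alpha$ in both models has length at least $2c\delta_n(t_n)$ with probability at least $1-2\alpha-\epsilon$. The shift preserves normality of $V$, constancy of $\rho$ and smoothness in $y$, so knowledge of these properties does not improve the rate.

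\section{Monotonicity}

The step function $\hat F(\cdot,w)$ need not be increasing. Consider any correction $\check F$ with
\begin{equation}\label{sandwich}
\min_{y'\in[y,y_+]}\hat F(y',w)\le\check F(y,w)\le\max_{y'\in[y_-,y]}\hat F(y',w).
\end{equation}
The two bounds are nondecreasing and enclose $\hat F$. So \eqref{sandwich} holds for every operation that preserves order and leaves nondecreasing functions unchanged. This includes isotonic regression of the step values, the rearrangement of \citet{cfg}, and the version of the latter used by \citet{wied}. We require
\begin{equation}\label{M}
F(y',w)-F(y,w)\ge c\,|\theta(y')-\theta(y)|\qquad\text{for } y<y' \text{ in }\mathcal U,\ w\in\mathcal W .
\end{equation}

\begin{theorem}\label{t4}
Suppose that Assumption \ref{ass} and \eqref{M} hold and $\mu_n\to\infty$. Then $\mu_n\sup_t|\check F(t)-\hat F(t)|=o_P(1)$, so \eqref{fclt} also holds for $\check F$.
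\end{theorem}

\citet{wvc} prove such an equivalence for isotonic regression when the target is Lipschitz and has slope bounded away from zero. We use their idea of localizing the violations of monotonicity, but measure distance through $\theta$. This admits point masses and gaps in the support of $Y$.

\begin{remark}
Condition \eqref{M} holds if $\theta$ is Lipschitz and $F(\cdot,w)$ has slope at least $c$. It holds without any smoothness if $\rho$ is constant and the closed convex cone spanned by the support of $(X',Y_2)'$ contains a ball of radius $c$ around each $w\in\mathcal W$. Indeed, let $\Delta$ be the increment of $(\theta_1',\theta_2)'$ from $y$ to $y'$. By \eqref{second}, $(X',Y_2)\Delta\ge0$ almost surely. The inequality extends to the cone, which gives $w'\Delta\ge c|\Delta|$ and hence \eqref{M}. \hfill$\Box$
\end{remark}

\section{Confidence Bands}

Fix $\alpha\in(0,1)$. Critical values are computed from the multiplier process $\Gn^*f=n^{-1/2}\sum_i\xi_i\{f(Y_i,S_i)-\Pn f\}$, where the $\xi_i$ are i.i.d.\ standard normal and independent of the data.

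\subsection{Wald Bands}

Let $u_y$ and $\chi_t$ be the functions in \eqref{infl} that generate $\Un$ and $\Hn$, and let $\hat u_y$ and $\hat\chi_t$ be their plug-in estimates. Put $\hat\mu=\sqrt n|\tilde\gamma_2|$, $\hat K_1(t)=\partial_r\mathcal K_n(w,\hat\rho(y),\hat\pi(y))$ and
\[
\hat\psi_t=\hat K_1(t)\,\hat u_y/\hat\mu+\hat\chi_t/\sqrt n .
\]
The sample standard deviation $\hat s(t)$ of $\hat\psi_t$ is the delta method standard error of $\hat F(t)$. For a positive weight $\hat d$, let $\hat q$ be the conditional $(1-\alpha)$-quantile of $\sup_t|\Gn^*\hat\psi_t|/\hat d(t)$, and consider the band $\hat F\pm\hat q\,\hat d$. The \emph{Wald band} uses $\hat d=\hat s$. The \emph{corrected band} uses $\hat d=\hat s+\hat\mu^{-2}\log(2+\hat\mu)$. Coverage always means simultaneous coverage of $F$ on $\mathcal T$.

\begin{theorem}\label{t5}
Suppose that Assumption \ref{ass} holds and $\mu_n\to\infty$.

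(a) If $\mu_n^2/\sqrt n\to\infty$, the coverage of the Wald band tends to $1-\alpha$.

(b) Let $V\sim N(0,\sigma^2)$, let $\rho$ be constant with $|\rho|\ge c$, and let $\theta$ be continuous and satisfy \eqref{M}. Let some $w\in\mathcal W$ satisfy $|v_w|\ge c$ and $F(y_-,w)+c\le p_w\le F(y_+,w)-c$. If $\mu_n^2/\sqrt n\to0$, the coverage of the Wald band tends to zero.

(c) If $\sup_t|K_1(t)|\ge c$, the coverage of the corrected band tends to $1-\alpha$.
\end{theorem}

For the Wald band, the first stage $F$-statistic thus has to be large relative to $\sqrt n$. The reason is that the estimated slope $\hat K_1$ almost vanishes at some threshold near the critical level. There the standard error is of smaller order than $\mu_n^{-2}$, but the estimation error is not.

For an example, take the simulation design of \citet{wied} with a free instrument coefficient:
\[
Y=\max(2,\,1+X+Y_2+U),\qquad Y_2=1+X+\gamma_2Z+V,
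\]
where $X,Z,U,V$ are standard normal and independent, except that $(U,V)$ is bivariate normal with correlation $0.7$. At his evaluation point $x=y_2=2$ we have $v_w=-1$, $\tau=-0.7$ and $p_w\approx0.077$. This level is reached at $y\approx3.57$. Part (b) applies on $\mathcal U=[2,5]$ with $\gamma_2=n^{-1/3}$, although the $F$-statistic grows like $n^{1/3}$.

\subsection{Bands for Any Instrument Strength}

To cover bounded $\mu_n$ as well, we invert tests of the reduced form restriction, following \citet{ar} and, for probit models, \citet{mag}. Let $r_{\max}$ be a known bound on $|\rho|$, such as the one given by Wied's compact parameter space. Put
\[
\hat m(t,r,f)=\begin{pmatrix}\tilde\lambda(y)+r\tilde\gamma_2\\ \mathcal K_n(w,r,\tilde\pi(y))-f\end{pmatrix}.
\]
The influence function $\zeta_{t,r}$ of this vector is given in \eqref{zeta}. Let $\hat\zeta_{t,r}$ be its plug-in estimate based on $\tilde\pi(y)$, with sample covariance matrix $\hat\Sigma(t,r)$. Let $\hat q_0$ be the conditional $(1-\alpha)$-quantile of $\sup_{t,|r|\le r_{\max}}|\hat\Sigma(t,r)^{-1/2}\Gn^*\hat\zeta_{t,r}|$. Define $\mathcal B(t)$ as the convex hull of
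\[
\Big\{f\in[0,1]:\ \sqrt n\,\big|\hat\Sigma(t,r)^{-1/2}\hat m(t,r,f)\big|\le\hat q_0\ \text{ for some }|r|\le r_{\max}\Big\}.
\]
Although $\rho(\cdot)$ is a function, each $\mathcal B(t)$ only requires a search over the scalar $r$.

\begin{theorem}\label{t6}
Suppose that Assumption \ref{ass} holds, and let $\mu_n\ge0$ be arbitrary. Then
\[
\liminf_nP\big(F(t)\in\mathcal B(t)\text{ for all }t\in\mathcal T\big)\ge1-\alpha,\qquad
\sup_t\sup_{f\in\mathcal B(t)}\frac{|f-F(t)|}{\delta_n(t)}=O_P(1).
\]
\end{theorem}

By Theorem \ref{t3}(b), the width has the optimal order at all regular points, without knowledge of $\mu_n$ or of the critical level.

The band $\mathcal B$ may be conservative. As in \citet{ac12}, one can report the corrected band if $\hat\mu>\log n$, and its union with $\mathcal B$ otherwise. If $\sup_t|K_1(t)|\ge c$, this rule is valid along subsequences with bounded $\mu_n$ by Theorem \ref{t6}, and along those with $\mu_n\to\infty$ by Theorem \ref{t5}(c). It is therefore valid for every strength, and it is exact if $\mu_n/\log n\to\infty$.

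\section{Conclusion and Outlook}

IV-based DR has two thresholds of instrument strength. A diverging first stage $F$-statistic is necessary and sufficient for the Gaussian approximation, while the Wald band needs an $F$-statistic that outgrows $\sqrt n$. Valid bands of optimal order exist in all cases.

The results are asymptotic, and we have not examined the bands in finite samples. For the overidentified ML estimator with bounded $\mu_n$, we prove inconsistency but give no limit law. Further open questions are how to make $\mathcal B$ less conservative and how to treat several endogenous regressors whose first stages differ in strength.

\appendix
\section{Appendix}

\begin{assumption}\label{ass}
The dimensions $k,l$ and the sets $\mathcal U,\mathcal W$ are fixed. For each $n$, the data are i.i.d.\ from a model that satisfies \eqref{first} and \eqref{second}, and the following holds.
\begin{itemize}
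\item[1.] $|S|^4$ is uniformly integrable over $n$. The eigenvalues of $E(SS')$ and $E(V^2RR')$ are at least $c$.
\item[2.] $|\theta(y)|\le C$ and $|\rho(y)|\le r_{\max}$ on $\mathcal U$.
\item[3.] For statements about the ML estimator only, $V\sim N(0,\sigma^2)$.
\end{itemize}
\end{assumption}

For a fixed model, the integrability condition is just $E|S|^4<\infty$. The assumption implies that $\gamma$ and $\kappa(y)$ are bounded and that $c\le\sigma^2\le C$. It also implies that $K(t,r)$ has three bounded derivatives in $r$. We write $\mu=\mu_n$ and $P$ for the law of one observation. Remainders are uniform in $t$, and probabilities are outer probabilities where necessary.

\subsection{Influence Functions}

Let $\ell=\log\Phi$, so that $|\ell'(z)|\le C(1+|z|)$ and $-1<\ell''<0$. The probit score is
\[
s_y(\bar\kappa)=S\{I_y\ell'(S'\bar\kappa)-(1-I_y)\ell'(-S'\bar\kappa)\}.
\]
Put $s_y=s_y(\kappa(y))$. Then $E(s_y\mid S)=0$, and $H(y):=E(s_ys_y')=E[\omega(S'\kappa(y))SS']$ with $\omega=\varphi^2/\{\Phi(1-\Phi)\}$. The function $\omega$ is positive, continuous and bounded. By uniform integrability, $E[SS'1\{|S|\le A\}]$ is uniformly positive definite for large $A$. So the eigenvalues of $H(y)$ lie in $[c,C]$. Define
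\begin{equation}\label{iota}
\iota_y=\begin{pmatrix}H(y)^{-1}s_y\\ (ERR')^{-1}RV\end{pmatrix},\qquad J=J(y)=\operatorname{diag}\big(H(y),\,ERR'/\sigma^2\big),
\end{equation}
and $|h|_J^2=h'Jh$. Subvectors of $h$ are labelled like those of $\pi$.

Let $a(t,r)$ be the gradient in $\bar\pi$, at $\pi(y)$, of the function obtained from $\mathcal K_n$ by replacing $\Pn$ with $P$. For both estimators its $\lambda$-part is zero. Its $b$-part is $w\,E\varphi(w'b(y)+r(V-v_w))$, which has length at least $c$ for bounded $r$. Let $g_{t,r}=\Phi(w'b(y)+r(V-v_w))$ for the three step estimator. For ML let $g_{t,r}=V^2\,\partial K(t,r)/\partial\sigma^2$, with $K$ as in Remark \ref{rem}. Put
\begin{equation}\label{zeta}
\zeta_{t,r}=\begin{pmatrix}D_r\iota_y\\ a(t,r)'\iota_y+g_{t,r}\end{pmatrix}.
\end{equation}

Write $D=D_{\rho(y)}$. For a unit vector $e\in\mathbb R^l$, let the columns of $N$ be an orthonormal basis of $e^\perp$, and put
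\[
\Pi_y(e)=I-\Xi D'N(N'D\Xi D'N)^{-1}N'D,\qquad
\Xi=\begin{cases}J^{-1}&\text{(ML)},\\ \operatorname{diag}(H(y)^{-1},0)&\text{(three step)},\end{cases}
\]
with $\Pi_y(e)=I$ if $l=1$. For ML, $\Pi_y(e)z$ is the point of the subspace $\mathcal L(e)=\{h:Dh\in\mathbb Re\}$ that is nearest to $z$ in $|\cdot|_J$. For the three step estimator, it is the nearest point of $\mathcal L(e)$ with $h_\gamma=z_\gamma$. Since $D\Xi D'$ is uniformly positive definite, $\Pi_y(e)$ is bounded and Lipschitz in $e$, $\rho(y)$ and $\Xi$.

Let $\Gn=\sqrt n(\Pn-P)$. If $\gamma_2\neq0$, take $e=\gamma_2/|\gamma_2|$ and set
\begin{equation}\label{infl}
\begin{aligned}
u_y&=-e'D\,\Pi_y(e)\iota_y,&\Un(y)&=\Gn u_y,\\
\chi_t&=a(t,\rho(y))'\Pi_y(e)\iota_y+g_{t,\rho(y)},\qquad&\Hn(t)&=\Gn\chi_t .
\end{aligned}
\end{equation}
Plug-in estimates replace parameters by their estimates, $e$ by $\tilde e=\tilde\gamma_2/|\tilde\gamma_2|$, and expectations by sample means.

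\subsection{Auxiliary Results}

Let $M=1+|S|$. Call a class $\mathcal F$ \emph{admissible} if it consists of functions $f_1(S,\eta)+I_yf_2(S,\eta)$, with $y\in\mathbb R$ and $\eta$ in a bounded Euclidean set. Here $f_1,f_2$ must not depend on $n$, must be bounded by $CM^2$, and must be $CM^2$-Lipschitz in $\eta$.

We treat all parameters and coefficient matrices as parts of $\eta$. One admissible class then contains, for bounded arguments, the entries of $s_y(\bar\kappa)$, the polynomials of degree two in $S$, the functions $\Phi(\eta_0+\eta_1'S)$, the entries of $(1,S')\varphi(\eta_0+\eta_1'S)$, and linear combinations of these with bounded coefficients. It thus contains all functions defined above. Let $\Bn$ be the $P$-Brownian bridge.

\begin{lemma}\label{l1}
For an admissible class $\mathcal F$ the following holds.

(i) $\Gn\approx\Bn$ on $\mathcal F$. The conditional law of $\Gn^*$ is at bounded Lipschitz distance $o_P(1)$ from the law of $\Bn$.

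(ii) All three processes are $O_P(1)$ in supremum norm. Their oscillation over pairs at $L_2(P)$-distance at most $\epsilon_n\to0$ is $o_P(1)$. For $\Bn$, it also tends to zero in mean.

(iii) $\sup_{f,g\in\mathcal F}|(\Pn-P)fg|=o_P(1)$.
\end{lemma}

\textit{Proof.} The indicators $I_y$ form a VC class, and $f_1,f_2$ are Lipschitz in a bounded parameter. So $\mathcal F$ has polynomial uniform covering numbers in $L_2$ relative to the envelope $CM^2$, whose square is uniformly integrable. Such classes are Donsker and pre-Gaussian uniformly in $P$, and the class of products is Glivenko--Cantelli uniformly in $P$ \citep[Theorems 2.8.1--2.8.3]{vw}. This gives (iii) and the claims about $\Gn$ and $\Bn$.

Given the data, $\Gn^*$ is the $\Pn$-Brownian bridge. Dudley's entropy bound and (iii) yield (ii) for it. By (ii), it suffices to compare $\Gn^*$ and $\Bn$ on nets of bounded cardinality. There both are Gaussian, and their covariances differ by $o_P(1)$. \hfill$\Box$

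\begin{lemma}\label{l2}
For any sequence $\mu_n$, uniformly in $t$ and in bounded $h$ and $r$,
\begin{align}
z_y:=\sqrt n(\tilde\pi(y)-\pi(y))&=\Gn\iota_y+o_P(1),\label{z}\\
\Lambda_y(h):=L_y(\tilde\pi(y))-L_y(\pi(y)+h/\sqrt n)&=\tfrac12|h-z_y|_J^2+o_P(1),\label{quad}\\
\sqrt n\{\mathcal K_n(w,r,\pi(y)+h/\sqrt n)-K(t,r)\}&=a(t,r)'h+\Gn g_{t,r}+o_P(1),\label{Kexp}\\
\partial_r\mathcal K_n(w,r,\pi(y)+h/\sqrt n)-\partial_rK(t,r)&=O_P(n^{-1/2}).\label{Kder}
\end{align}
Moreover, $\hat h_y:=\sqrt n(\hat\pi(y)-\pi(y))$ is $O_P(1)$ and satisfies
\begin{equation}\label{ident}
(\hat\rho(y)-\rho(y))\,\sqrt n\,\hat\gamma_2(y)=-D\hat h_y .
\end{equation}
\end{lemma}

\textit{Proof.} As $\ell''$ is bounded and continuous and $|S|^2$ is uniformly integrable, the information equality gives $\sqrt nPs_y(\kappa(y)+h_\kappa/\sqrt n)=-H(y)h_\kappa+o(1)$. By Lemma \ref{l1}(ii),
\[
\sqrt n\,\Pn s_y(\kappa(y)+h_\kappa/\sqrt n)=\Gn s_y-H(y)h_\kappa+o_P(1).
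\]
Integrating along a segment, the probit part of $L_y$ changes by $h_\kappa'\Gn s_y-\frac12h_\kappa'H(y)h_\kappa+o_P(1)$. This part is concave, so its maximizer is within $o_P(1)$ of the maximizer of the quadratic. Together with the OLS formula this proves \eqref{z}. The identity
\[
\hat\sigma^2(\bar\gamma)=\hat\sigma^2(\tilde\gamma)+(\bar\gamma-\tilde\gamma)'\Pn RR'(\bar\gamma-\tilde\gamma)
\]
then gives \eqref{quad}. With concavity of the probit part, it also shows that $\Lambda_y$ is nondecreasing along rays from $z_y$.

The point $(b(y),-\rho(y)\tilde\gamma_2,\tilde\gamma)$ is feasible for both estimators and is $O_P(n^{-1/2})$ away from $\pi(y)$. Hence $\Lambda_y(\hat h_y)=O_P(1)$. By \eqref{quad} and monotonicity along rays, $\hat h_y=O_P(1)$. Equation \eqref{ident} follows from $D_{\hat\rho(y)}\hat\pi(y)=0=D\pi(y)$.

For ML, \eqref{Kexp} and \eqref{Kder} are Taylor expansions, because $\sqrt n\{\hat\sigma^2(\gamma+h_\gamma/\sqrt n)-\sigma^2\}=\Gn V^2+o_P(1)$. For the three step estimator, write $\Pn=P+\Gn/\sqrt n$. The population term has bounded second derivatives in $(r,\bar\pi)$, and Lemma \ref{l1}(ii) applies to the other term. \hfill$\Box$

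\begin{lemma}\label{l3}
Let $\mathcal F_n$ be a nonrandom subset of an admissible class with $\sup_{f\in\mathcal F_n}\operatorname{Var}f\ge c$. Let $T_n=\sup_{\mathcal F_n}|\Gn f|+o_P(1)$ and $T_n^*=\sup_{\mathcal F_n}|\Gn^*f|+o_P(1)$. If $\hat q$ is the conditional $(1-\alpha)$-quantile of $T_n^*$, then $\hat q=O_P(1)$ and $P(T_n\le\hat q)\to1-\alpha$.
\end{lemma}

\textit{Proof.} Let $G_n$ be the distribution function of $\sup_{\mathcal F_n}|\Bn f|$. We first show that the $G_n$ are equicontinuous.

Fix $q>0$. Let $\Bn'$ be the conditional expectation of $\Bn$ given its values on a fine net of bounded cardinality. By Lemma \ref{l1}(ii), the net can be chosen such that $E\sup|\Bn-\Bn'|\le q/4$ for all large $n$. The process $\Bn'$ is independent of $\Bn-\Bn'$. It is bounded by $C$ times the length of a standard normal vector of bounded dimension. With Markov's inequality, this gives $\liminf_nG_n(q)>0$.

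Gaussian measures are log-concave, so $\log G_n$ is concave. Its slope on $[2q,\infty)$ is thus at most $-q^{-1}\log G_n(q)$, which is bounded. The variance bound gives $G_n(2q)\le Cq$. As $q$ is arbitrary, equicontinuity follows.

By Lemma \ref{l1}(i), the distribution function of $T_n$ is now uniformly within $o(1)$ of $G_n$, and the conditional one of $T_n^*$ is uniformly within $o_P(1)$. For each small $\epsilon>0$, $\hat q$ therefore lies between the $(1-\alpha-\epsilon)$- and $(1-\alpha+\epsilon)$-quantiles of $G_n$ with probability tending to one. Both claims follow. \hfill$\Box$

We also use the following bound. At regular points, for $0<d\le1$,
\begin{equation}\label{modulus}
\max_{|h|\le d}|K(t,\rho(y)+h)-F(t)|\ge c\,(|K_1(t)|d+d^2).
\end{equation}
To see this, take $h=\pm\epsilon d$ with the sign for which the first two Taylor terms do not have opposite signs. The left side is then at least
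\[
\tfrac12|K_1|\epsilon d+\tfrac12(|K_1|+|K_2|)\epsilon^2d^2-C\epsilon^3d^3,
\]
and a small fixed $\epsilon$ gives \eqref{modulus}.

\subsection{Proofs of the Theorems}

\textit{Proof of Theorem \ref{t1}}

Let $e=\gamma_2/|\gamma_2|$. We first show that
\begin{equation}\label{proj}
\hat h_y=\Pi_y(e)z_y+o_P(1).
\end{equation}
For the three step estimator with $\tilde\gamma_2\ne0$, the feasible $h$ form the affine set $\{h\in\mathcal L(\tilde e):h_\gamma=z_{y,\gamma}\}$. By \eqref{quad} and Pythagoras' theorem,
\begin{equation}\label{proj3}
\hat h_y=\Pi_y(\tilde e)z_y+o_P(1).
\end{equation}
This step does not use $\mu\to\infty$. Since $\tilde e=e+O_P(1/\mu)$, \eqref{proj} follows.

For ML and large $n$, a bounded $h$ is feasible if and only if $Dh=\nu(e+h_{\gamma_2}/\mu)$ for a scalar $\nu$, which is then bounded. Subtracting $\nu h_{\gamma_2}/\mu$ from $h_\lambda$ moves such an $h$ into $\mathcal L(e)$. The reverse operation makes a bounded point of $\mathcal L(e)$ feasible. So $\hat h_y$ is within $O_P(1/\mu)$ of $\mathcal L(e)$, and $\Pi_y(e)z_y$ is within $O_P(1/\mu)$ of a feasible point. By \eqref{quad},
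\[
|\hat h_y-z_y|_J^2\le|\Pi_y(e)z_y-z_y|_J^2+o_P(1),
\]
and Pythagoras' theorem gives \eqref{proj} again.

Multiply \eqref{ident} by $e'$ and use $\sqrt n\,e'\hat\gamma_2(y)=\mu+O_P(1)$. With \eqref{z} and \eqref{proj}, we get
\begin{equation}\label{rho}
\mu(\hat\rho(y)-\rho(y))=\Un(y)+o_P(1).
\end{equation}
Now apply \eqref{Kexp} with $r=\hat\rho(y)$ and $h=\hat h_y$. On its right side, $\hat\rho(y)$ may be replaced by $\rho(y)$, by Lipschitz continuity of $a$ and Lemma \ref{l1}(ii). Thus
\[
\hat F(t)=K(t,\hat\rho(y))+n^{-1/2}\Hn(t)+o_P(n^{-1/2}).
\]
A second order Taylor expansion of $K(t,\cdot)$ at $\rho(y)$ has remainder $O_P(\mu^{-3})$. Inserting \eqref{rho} proves \eqref{main}. The Gaussian approximation of $(\Un,\Hn)$ is Lemma \ref{l1}(i). Since $\mu/\sqrt n=|\gamma_2|$ and $\mu\delta_n\le C$, \eqref{fclt} follows.

It remains to bound the variance of $p_1u_y+p_2\chi_t$ from below. This function is the sum of a function of $S$ and a linear form $\beta'H(y)^{-1}s_y$. The two parts are uncorrelated, so the variance is at least $c|\beta|^2$. Consider vectors $z$ with arbitrary $z_b$, with $z_\lambda=\nu e$ and with $z_\gamma=0$. They lie in $\mathcal L(e)$, so $\Pi_y(e)z=z$, and hence $\beta'z_\kappa=-p_1\nu+p_2a_b'z_b$. It follows that $|\beta|^2\ge p_1^2+cp_2^2$. The upper bound follows from $EM^4\le C$. \hfill$\Box$

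\textit{Proof of Theorem \ref{t2}}

By \eqref{z}, $\sqrt n(\tilde\lambda,\tilde\gamma_2)\approx(\mathbb L_n,\mathbb M_n)$. The mean of $(\mathbb L_n(y),\mathbb M_n)$ is bounded. Its covariance matrix is block diagonal with eigenvalues in $[c,C]$. In particular, $1/|\sqrt n\tilde\gamma_2|=O_P(1)$.

(a) For the three step estimator, $D\Xi D'=\Omega(y)=:\Omega$. With $N$ spanning $\tilde e^\perp$,
\[
D\,\Pi_y(\tilde e)=\big(I-\Omega N(N'\Omega N)^{-1}N'\big)D=\frac{\tilde e\,\tilde e'\Omega^{-1}}{\tilde e'\Omega^{-1}\tilde e}\,D .
\]
Also $Dz_y=\sqrt n(\tilde\lambda(y)+\rho(y)\tilde\gamma_2)$. So \eqref{ident} and \eqref{proj3} give
\[
\hat\rho(y)=-\frac{\tilde\gamma_2'\Omega^{-1}\tilde\lambda(y)}{\tilde\gamma_2'\Omega^{-1}\tilde\gamma_2}+o_P(1).
\]
For ML with $l=1$, the point $\tilde\pi(y)$ is feasible when $\tilde\gamma_2\ne0$. Then $\hat h_y=z_y+o_P(1)$, and the same formula holds. Hence $\sup_y|\hat\rho(y)|=O_P(1)$, and \eqref{Kexp} yields $\hat F(t)=K(t,\hat\rho(y))+o_P(1)$. The resulting map of $\sqrt n(\tilde\lambda,\tilde\gamma_2)$ is Lipschitz, uniformly in $n$, on the set where its argument is bounded by $A$ and $|\sqrt n\tilde\gamma_2|\ge1/A$. The limiting probability of this set tends to one as $A\to\infty$, which proves (a).

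(b) Write $t_n=(y,w)$. By \eqref{modulus} there is $r_1$ with $|r_1-\rho(y)|\le1$ and $|K(t_n,r_1)-F(t_n)|\ge3c$. Fix a unit vector $e$ and a large $A$. Let $E_n$ be the event that $\sqrt n(\tilde\lambda(y),\tilde\gamma_2)$ lies within distance one of $A(-r_1e,e)$. Then $\liminf_nP(E_n)>0$.

On $E_n$, the feasible point $(\tilde b(y),-r_1\tilde\gamma_2,\tilde\gamma)$ is within $C/\sqrt n$ of $\tilde\pi(y)$. By \eqref{quad}, $|\hat h_y-z_y|\le C+o_P(1)$ on $E_n$, where $C$ does not depend on $A$. From $(\hat\rho-r_1)\hat\gamma_2=-(\hat\lambda+r_1\hat\gamma_2)$ we obtain $|\hat\rho(y)-r_1|\le C/(A-C)+o_P(1)$. For $A$ large enough, \eqref{Kexp} gives $|\hat F(t_n)-K(t_n,r_1)|\le c+o_P(1)$ on $E_n$. \hfill$\Box$

\textit{Proof of Theorem \ref{t3}}

(a) Every subsequence has a further subsequence along which $\mu\to\infty$ or $\mu$ is bounded. In the first case use \eqref{main}. In the second, $\delta_n\ge c$ and $|\hat F-F|\le1$.

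(b) Let $Q(\cdot\mid S)$ be the conditional quantile function of $Y$, and let $\varepsilon\sim N(0,1)$ be independent of $S$. Then $Y$ can be represented as $Q(\Phi(\varepsilon)\mid S)$. For a vector $\beta$ and a scalar $h$, put
\[
d(S)=(X',Y_2)\beta-hZ'\gamma_2,\qquad Y^\dagger=Q\big(\Phi(\varepsilon-d(S))\mid S\big).
\]
Then $P(Y^\dagger\le y\mid S)=\Phi(S'\kappa(y)+d(S))$ on $\mathcal U$. By \eqref{reduced}, this is the model with $b+\beta$ and $\rho+h$ in place of $b$ and $\rho$. The function $\theta$ is shifted by a constant vector of length at most $C(|\beta|+|h|)$.

The two samples are the same function of $(S_i,\varepsilon_i)_i$ and of $(S_i,\varepsilon_i-d(S_i))_i$. Their Kullback--Leibler divergence is therefore at most
\[
\tfrac n2Ed(S)^2\le C(n|\beta|^2+h^2\mu^2).
\]
Let $|\beta|\le\epsilon'/\sqrt n$ and $|h|\le\epsilon'/(1+\mu)$ with a small constant $\epsilon'$. By Pinsker's inequality, the total variation distance is then at most $\epsilon$.

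Write $t_n=(y,w)$. The choice $h=0$, $\beta=\epsilon'w/(|w|\sqrt n)$ changes $F(t_n)$ by at least $c/\sqrt n$. By \eqref{modulus}, the choice $\beta=0$ with a suitable $h$ changes it by at least $c\{|K_1(t_n)|/(1+\mu)+(1+\mu)^{-2}\}$. Take the choice that gives the larger change. \hfill$\Box$

\textit{Proof of Theorem \ref{t4}}

Let $\Delta(y,y')=|\theta(y')-\theta(y)|$. By \eqref{second}, $P(I_y\ne I_{y'})\le C\Delta(y,y')$. The coefficients in \eqref{infl} are Lipschitz in $\theta(y)$. Hence
\begin{equation}\label{cont}
E(u_y-u_{y'})^2+E(\chi_{y,w}-\chi_{y',w})^2\le C\Delta(y,y')^2+CE\big[M^41\{I_y\ne I_{y'}\}\big].
\end{equation}
By uniform integrability, the right side tends to zero with $\Delta(y,y')$, uniformly in $n$.

Put $A_n=\mu(\hat F-F)$. For $y<y'$, condition \eqref{M} gives
\[
\mu\{\hat F(y,w)-\hat F(y',w)\}\le|A_n(y,w)-A_n(y',w)|-c\mu\Delta(y,y').
\]
Over pairs with $\Delta\le\mu^{-1/2}$, the first term on the right is $o_P(1)$. This follows from \eqref{main}, \eqref{cont}, Lemma \ref{l1}(ii) and Lipschitz continuity of $K_1$ in $\theta(y)$. Over the remaining pairs, the right side is at most $O_P(1)-c\sqrt\mu$, which is negative with probability tending to one. So the largest decrease of $\hat F(\cdot,w)$ is $o_P(1/\mu)$, uniformly in $w$. By \eqref{sandwich}, this decrease bounds $|\check F-\hat F|$. \hfill$\Box$

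\textit{Proof of Theorem \ref{t5}}

Let $\psi_t=K_1(t)u_y/\mu+\chi_t/\sqrt n$, with standard deviation $s_n(t)$. By Theorem \ref{t1}, $s_n(t)$ lies between two constant multiples of $|K_1(t)|/\mu+n^{-1/2}$. By \eqref{Kder} and \eqref{rho},
\begin{equation}\label{slope}
\hat K_1(t)=K_1(t)+K_2(t)\Un(y)/\mu+o_P(1/\mu)+O_P(n^{-1/2}).
\end{equation}
As $\mu\le C\sqrt n$ and $\hat\mu=\mu+O_P(1)$, it follows that $\hat K_1/\hat\mu-K_1/\mu=O_P(\mu^{-2})$.

All coefficients in $\hat u_y$ and $\hat\chi_t$ are uniformly consistent, by Lemmas \ref{l1} and \ref{l2} and \eqref{rho}. With probability tending to one, these functions therefore lie in an admissible class, and they are at $L_2(P)$-distance $o_P(1)$ from $u_y$ and $\chi_t$. Lemma \ref{l1} and \eqref{main} now give
\begin{equation}\label{errors}
|\hat F(t)-F(t)-\Gn\psi_t|+|\Gn^*(\hat\psi_t-\psi_t)|+|\hat s(t)-s_n(t)|=s_n(t)\,o_P(1)+O_P(\mu^{-2}).
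\end{equation}

(a) and (c). Put $d_n=s_n$ in case (a) and $d_n=s_n+\mu^{-2}\log(2+\mu)$ in case (c). In both cases $\mu^2\inf_td_n(t)\to\infty$. So the right side of \eqref{errors} is $d_n(t)\,o_P(1)$, and $\hat d/d_n\to1$ uniformly in probability. The functions $\psi_t/d_n(t)$ are combinations of $u_y$ and $\chi_t$ with bounded coefficients. Their largest variance is one in case (a) and tends to one in case (c). Lemma \ref{l3} completes the proof.

(b) With probability tending to one, the sample covariance matrix of $(\hat u_y,\hat\chi_t)$ has its eigenvalues in $[c,C]$ for all $t$. Then $\hat s(t)$ lies between two constant multiples of $|\hat K_1(t)|/\hat\mu+n^{-1/2}$. By Lemma \ref{l1}(ii), this implies $\hat q=O_P(1)$. It suffices to find a point $\hat t$ with $|\hat F(\hat t)-F(\hat t)|/\hat s(\hat t)\to\infty$ in probability.

Choose $y_0$ with $F(y_0,w)=p_w$, and put $k_0=K_2(y_0,w)$ and $U_0=\Un(y_0)$. By Remark \ref{rem}, $K_1(y_0,w)=0$ and $|k_0|\ge c$. By Theorem \ref{t1}, $1/|U_0|=O_P(1)$.

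By \eqref{K1}, $K_1(y,w)$ equals $F(y,w)-p_w$ times a factor of constant sign that is bounded away from zero. It is continuous in $y$, so its range contains an interval $[-c,c]$. With probability tending to one, there is thus $\hat y\in\mathcal U$ such that $\hat t=(\hat y,w)$ satisfies
\[
K_1(\hat t)=-k_0U_0/\mu .
\]
Then $F(\hat t)-p_w=O_P(1/\mu)$, and \eqref{M} gives $|\theta(\hat y)-\theta(y_0)|=o_P(1)$. Consequently $K_2(\hat t)=k_0+o_P(1)$. By \eqref{cont} and Lemma \ref{l1}(ii), also $\Un(\hat y)=U_0+o_P(1)$.

Recall that $n^{-1/2}=o(\mu^{-2})$. From \eqref{slope} we get $\hat K_1(\hat t)=o_P(1/\mu)$, and so $\hat s(\hat t)=o_P(\mu^{-2})$. On the other hand, $\delta_n(\hat t)=O_P(\mu^{-2})$, and \eqref{main} gives
\[
\mu^2\{\hat F(\hat t)-F(\hat t)\}=-k_0U_0^2+\tfrac12k_0U_0^2+o_P(1)=-\tfrac12k_0U_0^2+o_P(1).
\]
The ratio therefore diverges in probability. \hfill$\Box$

\textit{Proof of Theorem \ref{t6}}

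Define
\[
\mathbb Z_n(t,r)=\sqrt n\begin{pmatrix}D_r(\tilde\pi(y)-\pi(y))\\ \mathcal K_n(w,r,\tilde\pi(y))-K(t,r)\end{pmatrix},\qquad |r|\le r_{\max}.
\]
By \eqref{z} and \eqref{Kexp}, $\mathbb Z_n(t,r)=\Gn\zeta_{t,r}+o_P(1)$ uniformly. The vector $\zeta_{t,r}$ is the sum of a function of $S$ and the uncorrelated vector $(\iota_{y,\lambda}',\,a_b'\iota_{y,b})'$. Since $|a_b|\ge c$, its covariance matrix $\Sigma(t,r)$ has eigenvalues in $[c,C]$.

The coefficients of $\hat\zeta_{t,r}$ depend only on $\tilde\pi(y)$ and on sample means. They are uniformly consistent for every sequence $\mu_n$, and so is $\hat\Sigma$. Apply Lemma \ref{l3} to the functions $p'\Sigma(t,r)^{-1/2}\zeta_{t,r}$ with $|p|=1$. This gives $\hat q_0=O_P(1)$ and
\[
P\Big(\sup_{t,r}|\hat\Sigma(t,r)^{-1/2}\mathbb Z_n(t,r)|\le\hat q_0\Big)\to1-\alpha .
\]
By \eqref{reduced},
\[
\sqrt n\,\hat m(t,r,f)=\mathbb Z_n(t,r)+\sqrt n\begin{pmatrix}(r-\rho(y))\gamma_2\\ K(t,r)-f\end{pmatrix}.
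\]
The last vector vanishes at $(r,f)=(\rho(y),F(t))$, which proves the coverage statement.

The same identity shows that, uniformly over all accepted triples $(t,r,f)$, we have $\mu|r-\rho(y)|=O_P(1)$ and $|f-K(t,r)|=O_P(n^{-1/2})$. Since also $|r-\rho(y)|\le2r_{\max}$, we get $|r-\rho(y)|=O_P(1/(1+\mu))$. Therefore
\[
|f-F(t)|\le O_P(n^{-1/2})+|K_1(t)|\,|r-\rho(y)|+C|r-\rho(y)|^2=\delta_n(t)\,O_P(1).
\]
Taking convex hulls preserves this bound. \hfill$\Box$

\end{document}
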